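\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{PID Gain Regions Beyond Second Order: Endpoint Separation and an Exact Dimension-Free Criterion for Additive Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For second-order non-affine systems with $m\ge2$ channels under PID control, Zhao proved that three gain regions coincide: the gains with a common quadratic certificate, those that regulate every nonlinear plant, and those that stabilize every linear plant. This paper shows that the coincidence ends at second order. For extended PID control of any order $n\ge3$, any positive uncertainty bounds, and $m\ge6$, the three regions are distinct. In particular, a smooth time-invariant plant can oscillate although every linear plant with the same bounds is stable. The quadratic test can underestimate the tolerable uncertainty by an arbitrarily large factor, and for $n\ge4$ the linear test can overestimate it by such a factor. We then determine the intermediate region for additive plants, which are sums of nonlinear functions of the separate state blocks and the input. At every order, exponential regulation of this class with constants independent of $m$ is equivalent to one scalar frequency inequality with even O'Shea--Zames--Falb multipliers. This follows from an exact dimension-free stability criterion for continuous-time interconnections with any number of static Lipschitz blocks and at most one monotone block of relative degree one. If the linear part is stable and the criterion fails, periodic orbits occur in some dimension under arbitrarily small perturbations.
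\end{abstract}

\section{Introduction}

Proportional--integral--derivative (PID) controllers are usually tuned with only coarse knowledge of the plant. A basic task of PID theory is therefore to describe all gains that regulate every plant compatible with given bounds. Two tractable substitutes for this set are in common use. Gains with a common quadratic Lyapunov function form an inner region, and gains that stabilize all linear plants form an outer region. A designer needs to know when either substitute can be trusted.

For nonlinear plants with bounded Jacobians, explicit sufficient conditions are known for PID control at second order \cite{ZG22} and for extended PID control at higher order \cite{ZG21}. Exact results are recent. Zhao \cite{Zhao} treated second-order non-affine multi-input multi-output (MIMO) plants with $m\ge2$ channels and proved that both inclusions in
\begin{equation}\label{eq:chain}
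\Omega_m^{\rm cq}\subseteq\Omega_m\subseteq\Omega_m^{\rm lin}
\end{equation}
are equalities. Here $\Omega_m$ is the system-level region, and the endpoints are the quadratic and linear regions. Zhao, Zhu and Guo \cite{ZZG} then showed that one linear plant decides global asymptotic regulation of scalar second-order plants. The paper \cite{Zhao} ends by asking which nonlinear classes have tractable inner and outer descriptions that both equal the system-level region.

This question belongs to absolute stability theory. Kalman's conjecture fails from dimension four on \cite{BL}, but its counterexamples do not decide \eqref{eq:chain}. The linear test in \eqref{eq:chain} ranges over a convex set of matrix gains that includes rotations, and for a single uncertain block such a test is already the circle criterion. On the side of certificates, constant multipliers are exact for time-varying dynamic uncertainty \cite{MT}. Static nonlinearities admit the O'Shea--Zames--Falb (OZF) multipliers \cite{OS,ZF,SK}, whose necessity in continuous time has been studied for larger operator classes \cite{KhS}. The closest result to ours is due to Kharitenko and Scherer \cite{KS}. For a discrete-time loop with one gradient nonlinearity, they proved that the OZF test is necessary for an $\ell_2$-gain bound that is uniform over all liftings $G\otimes I_m$ of the linear part. Without lifting, that test is not necessary \cite{Kh}.

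We address the question of \cite{Zhao} by studying how a static map can move power between the harmonics of a periodic signal. A linear map cannot move any, whereas a quadratic certificate must allow arbitrary transfers. The transfers available to a time-invariant nonlinearity lie in between, and in high dimension they can be described exactly. The contributions are the following.

\emph{i) Separation from both endpoints.} For the uncertainty class of \cite{Zhao} at any order $n\ge3$, with any positive bounds and $m\ge6$,
\[
\Omega_m^{\rm cq}\subsetneq\Omega_m\subsetneq\Omega_m^{\rm lin}.
\]
The second gap is witnessed by a smooth plant with a periodic orbit. Measured by tolerable uncertainty, the first gap is unbounded for $n\ge3$, and the second is unbounded for $n\ge4$.

\emph{ii) An exact region for additive plants.} For the class $f=\sum_jf_j(x_j)+f_0(u)$ of any order, we characterize all gains that give exponential regulation with constants independent of $m$. The criterion is a scalar frequency inequality, and it includes no upper bound on the input Jacobian.

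\emph{iii) Lossless certificates and tests for general interconnections.} The criterion extends to any stable, strictly proper linear system, lifted to all dimensions, in feedback with static Lipschitz blocks and at most one monotone block of relative degree one. Even OZF multipliers are lossless certificates for every such class. Periodic orbits of slightly perturbed members form a lossless test. The route from duality to periodic data and then to an interpolating nonlinearity follows \cite{KS}. The new features are continuous time, several blocks without gradient structure, uniform exponential stability, and unforced periodic orbits of smooth systems.

Section~\ref{sec:pid} states the PID results, Section~\ref{sec:gen} the general criterion, and Section~\ref{sec:scope} their limits. All proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
Norms are Euclidean or induced Euclidean norms, and $\Sym(A)=(A+A^\top)/2$. Smooth means $C^\infty$. A map $\varphi$ is \emph{nonexpansive} if it is $1$-Lipschitz, and \emph{monotone} if $(y-y')^\top(\varphi(y)-\varphi(y'))\ge0$ for all $y,y'$. We identify $\mathbb C$ with $\R^2$. A hat denotes the unitary Fourier transform, and $\Delta_\tau\xi(t)=\xi(t+\tau)-\xi(t)$. The letter $C$ without a subscript denotes a positive constant that may change between lines.

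\section{Extended PID control of higher-order non-affine MIMO systems}\label{sec:pid}

\subsection{Problem formulation and the gain regions}

For $n,m\ge1$, consider
\begin{equation}\label{eq:plant}
\dot x_j=x_{j+1}\quad(1\le j<n),\qquad \dot x_n=f(x_1,\dots,x_n,u),\qquad x_j,u\in\R^m.
\end{equation}
Fix $b>0$ and $L=(L_1,\dots,L_n)$ with all $L_j>0$. The class $\mathcal F_m(L)$ consists of the $C^1$ maps $f$ that satisfy, at every point,
\begin{equation}\label{eq:bounds}
\norm{\partial f/\partial x_j}\le L_j\quad(1\le j\le n),\qquad \Sym(\partial f/\partial u)\succeq bI_m.
\end{equation}
A member is \emph{additive} if $f=\sum_{j=1}^nf_j(x_j)+f_0(u)$. Each summand may couple all $m$ channels.

For a setpoint $y^*$ and error $e=y^*-x_1$, the extended PID controller is
\[
u(t)=k_0\int_0^te(s)\,ds+\sum_{j=1}^nk_je^{(j-1)}(t),\qquad k_0\ne0.
\]
We write $k$ both for the vector of scalar gains and for the polynomial $k(s)=\sum_{j=0}^nk_js^j$. The case $n=2$ is the PID problem of \cite{Zhao}.

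Strong monotonicity gives a unique $u^*$ with $f(y^*,0,\dots,0,u^*)=0$. Put $z_0=\int_0^te-u^*/k_0$ and $z_j=e^{(j-1)}$. The closed loop becomes
\begin{equation}\label{eq:loop}
\dot z_j=z_{j+1}\quad(0\le j<n),\qquad \dot z_n=g(z_1,\dots,z_n,q),\qquad q=\sum_{j=0}^nk_jz_j,
\end{equation}
where $g=-f(y^*-z_1,-z_2,\dots,-z_n,u^*+q)$. Thus $g(0)=0$, $\norm{\partial g/\partial z_j}\le L_j$, and $\Sym(\partial g/\partial q)\preceq-bI_m$. Every such $g$ occurs together with every initial state $z(0)$, because translating $f$ in $u$ moves $u^*$ arbitrarily. Linear plants give $g=\sum_jD_jz_j-\Theta q$ with $\norm{D_j}\le L_j$ and $\Sym\Theta\succeq bI_m$.

\begin{definition}[System-level regions]
A gain belongs to $\Omega_m(L)$ if there are $M,\lambda>0$ such that, for every $f\in\mathcal F_m(L)$ and every setpoint, all solutions of \eqref{eq:loop} satisfy
\begin{equation}\label{eq:exp}
\norm{z(t)}\le Me^{-\lambda t}\norm{z(0)},\qquad t\ge0.
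\end{equation}
It belongs to $\Omega_*(L)$ if one pair $M,\lambda$ works for all $m$. It belongs to $\Omega_*^{\rm add}(L)$ if one pair works for all additive plants in all dimensions.
\end{definition}

\begin{definition}[Endpoint regions]
A gain belongs to $\Omega_m^{\rm lin}(L)$ if the closed-loop matrix $\mathcal A$ of every linear plant in $\mathcal F_m(L)$ is Hurwitz. It belongs to $\Omega_m^{\rm cq}(L)$ if one matrix $P\succ0$ satisfies $P\mathcal A+\mathcal A^\top P\preceq-I$ for all these $\mathcal A$.
\end{definition}

The second inclusion in \eqref{eq:chain} is immediate. The first follows from the mean-value formula, as in \cite[Proposition~1]{Zhao}.

\subsection{Endpoint separation above second order}

For $n=2$ and $m\ge2$, the three regions are equal \cite[Theorem~2]{Zhao}. The first main result shows that this fails at every higher order, whatever the bounds.

\begin{theorem}[Endpoint separation]\label{thm:sep}
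Let $n\ge3$, let $L_1,\dots,L_n,b>0$, and let $\rho\in(0,1]$.
\begin{itemize}
\item[\rm i)] Some gain belongs to $\Omega_*(L)$ but, for every $m\ge1$, does not belong to $\Omega_m^{\rm cq}(\rho L)$.
\item[\rm ii)] Some gain belongs to $\Omega_m^{\rm lin}(L)$ for every $m$, while for each $m\ge6$ a smooth additive plant in $\mathcal F_m(L)$ has a nonconstant periodic closed-loop solution.
\item[\rm iii)] If $n\ge4$, there are $a>0$ and a gain that belongs to $\Omega_m^{\rm lin}(aL)$ for every $m$, while for each $m\ge6$ a smooth additive plant in $\mathcal F_m(\rho aL)$ has a nonconstant periodic closed-loop solution.
\end{itemize}
In particular, $\Omega_m^{\rm cq}(L)\subsetneq\Omega_m(L)\subsetneq\Omega_m^{\rm lin}(L)$ for all $n\ge3$ and $m\ge6$.
\end{theorem}

\subsection{The exact dimension-free region for additive plants}

Since the oscillating plants above are additive, the linear test fails even for that subclass. To describe the region that replaces it, define
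\begin{equation}\label{eq:Phi}
\Phi(\omega)=b|k(\ii\omega)|^2+\Re\bigl[\overline{k(\ii\omega)}(\ii\omega)^{n+1}\bigr],\qquad
\ell(\omega)=\sum_{j=1}^nL_j|\omega|^j .
\end{equation}
Let $\mathcal M$ be the class of even OZF multipliers
\begin{equation}\label{eq:M}
\psi(\omega)=c+\int_{(0,\infty)}(1-\cos\omega\tau)\,d\nu(\tau),
\end{equation}
where $c>0$ and $\nu$ is a finite nonnegative measure. It contains rational functions, because
\begin{equation}\label{eq:rational}
\frac{\omega^2}{\omega^2+R^2}=R\int_0^\infty(1-\cos\omega\tau)e^{-R\tau}\,d\tau,\qquad R>0.
\end{equation}

\begin{theorem}[Exact additive gain region]\label{thm:add}
For every $n\ge1$, a gain belongs to $\Omega_*^{\rm add}(L)$ if and only if $s^{n+1}+bk(s)$ is Hurwitz and there are $\psi_0,\dots,\psi_n\in\mathcal M$ and $\gamma>0$ such that, with $r_j=\psi_j/\psi_0$,
\begin{equation}\label{eq:crit}
\sum_{j=1}^nL_j\Bigl(r_j(\omega)\,\omega^{2j}+\frac{|k(\ii\omega)|^2}{r_j(\omega)}\Bigr)
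\le2\Phi(\omega)-\gamma(1+\omega^{2n}),\qquad\omega\ge0.
\end{equation}
If these conditions hold with $\psi_0,\dots,\psi_{n-1}$ constant, the gain belongs to $\Omega_*(L)$.
\end{theorem}

\begin{remark}
Minimizing the left side of \eqref{eq:crit} separately at each frequency gives $2|k(\ii\omega)|\ell(\omega)$, the quantity in the linear test of Lemma~\ref{lem:lin}. At the other extreme, for $n=2$ the constants $r_1=L_1/(2b\mu\rho)$ and $r_2=L_2/(2b\mu(1-\rho))$ give the quadratic condition of \cite{Zhao} with its parameters $\mu,\rho$. The class $\mathcal M$ lies between these extremes. Its members may vary with frequency, but their values at harmonics are linked: for every positive integer $K$,
\[
\psi(K\omega)\le K^2\psi(\omega),\qquad \psi(\omega)\le2\psi(K\omega)+2\psi((K+1)\omega).
\]
These two relations underlie the oscillations in Theorem~\ref{thm:sep}.
\end{remark}

\section{Exact stability of interconnections with static blocks}\label{sec:gen}

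\subsection{Problem formulation}

Let $J\ge1$, and let $A$, $B_j$, $C_j$ be real matrices of compatible sizes. In dimension $m$ they act as $A\otimes I_m$, $B_j\otimes I_m$, $C_j\otimes I_m$, and we omit the factor $I_m$. Consider
\begin{equation}\label{eq:lure}
\dot z=Az+\sum_{j=0}^JB_j\varphi_j(C_jz).
\end{equation}
The blocks are \emph{admissible} if they are $C^1$ and vanish at zero, $\varphi_1,\dots,\varphi_J$ are nonexpansive, and $\varphi_0$ is monotone. We assume that $B_0$ is a column and $C_0$ a row with
\[
C_0B_0<0 .
\]
Block $0$ may also be absent, in which case all terms involving it are omitted. Define
\[
\sigma_0(y,w)=2\Re(y^*w),\qquad \sigma_j(y,w)=\norm y^2-\norm w^2\quad(j\ge1).
\]
A \emph{$\delta$-perturbation} of \eqref{eq:lure} is a system
\begin{equation}\label{eq:pert}
\dot z=Az+B_0\varphi_0(C_0z)+\sum_{j=1}^JB_j\varphi_j\bigl(C_jz+d_j(z)\bigr)+d(z),
\end{equation}
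where the map $(d,d_1,\dots,d_J)$ is smooth, is $\delta$-Lipschitz, and vanishes at zero.

\subsection{Lossless multipliers and the periodic test}

\begin{theorem}[Exact dimension-free criterion]\label{thm:gen}
Under the assumptions above, the following statements are equivalent.
\begin{itemize}
\item[\rm a)] Estimate \eqref{eq:exp} holds for \eqref{eq:lure} with one pair $M,\lambda>0$, for all $m$ and all admissible blocks.
\item[\rm b)] The matrix $A$ is Hurwitz, and there is $\delta>0$ such that no $\delta$-perturbation of an admissible system, in any dimension, has a nonconstant periodic solution.
\item[\rm c)] The matrix $A$ is Hurwitz, and there are $\psi_j\in\mathcal M$ and $\gamma>0$ such that
\begin{equation}\label{eq:fdi}
\sum_{j=0}^J\psi_j(\omega)\sigma_j(C_jz,w_j)\le-\gamma\Bigl(\norm z^2+\sum_{j=1}^J\norm{w_j}^2\Bigr)
\end{equation}
for all $\omega\in\R$ and all complex vectors satisfying
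\begin{equation}\label{eq:freq}
\ii\omega z=Az+\sum_{j=0}^JB_jw_j .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:fdi} is linear in the multipliers. It needs to be checked only for $m=1$, since summing over coordinates gives it for all $m$. For these classes, the theorem answers the question of \cite{Zhao} in dimension-free form. The inner and outer descriptions always meet, provided that quadratic certificates are replaced by $\mathcal M$ and linear test plants by the periodic test in b).
\end{remark}

\section{Scope and limits}\label{sec:scope}

Theorem~\ref{thm:sep} concerns the full class \eqref{eq:bounds} in a fixed dimension. Its oscillations occupy three planes, so it does not decide whether the linear test is exact for $n\ge3$ and $m\le5$.

The necessity parts of Theorems~\ref{thm:add} and~\ref{thm:gen} concern stability uniformly in $m$. For a single dimension we claim only sufficiency, and \cite{Kh} suggests that necessity should not be expected in general. For the full class, Theorem~\ref{thm:add} gives a necessary condition and a sufficient condition for membership in $\Omega_*(L)$. We do not prove that they agree.

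\section{Proofs of the main results}\label{sec:proofs}

We prove Theorem~\ref{thm:gen} first, deduce Theorem~\ref{thm:add}, and then construct the gains of Theorem~\ref{thm:sep}. Put $s_h(\tau)=1-\cos h\tau=\frac12|1-e^{\ii h\tau}|^2$. For positive integers $h$ and $K$, the triangle inequality gives
\begin{equation}\label{eq:sh}
s_h\le h^2s_1,\qquad s_1\le2(s_K+s_{K+1}).
\end{equation}

\subsection{Realization of periodic signals by static maps}

If each harmonic of a signal is placed in its own subspace, distances along the resulting curve depend only on the time difference. Such curves are the screw lines of von Neumann and Schoenberg \cite{vNS}.

\begin{lemma}\label{lem:helix}
Let $\sigma$ be one of the forms $\sigma_j$, let $\omega>0$, and let $H$ be a finite set of positive integers. Suppose that complex vectors $y_h,w_h$ satisfy, for some $c>0$,
\begin{equation}\label{eq:helix}
\sum_{h\in H}s_h(\tau)\,\sigma(y_h,w_h)\ge c\,s_1(\tau),\qquad\tau\in\R.
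\end{equation}
Regard $y(t)=(y_he^{\ii h\omega t})_{h\in H}$ and $w(t)=(w_he^{\ii h\omega t})_{h\in H}$ as real vectors. Then there is a smooth map $\varphi$, defined on the whole space, with $\varphi(0)=0$ and $\varphi(y(t))=w(t)$. It is monotone if $j=0$ and nonexpansive if $j\ge1$.
\end{lemma}

\begin{proof}
Let $\xi=(y,w)$. We have
\[
\sigma(\xi(t)-\xi(t'))=2\sum_hs_h(\omega(t-t'))\sigma(y_h,w_h)\ge2c\,s_1(\omega(t-t')).
\]
Averaging \eqref{eq:helix} over $\tau$ also gives $\sigma(\xi(t))\ge c$. By \eqref{eq:sh}, there is therefore $c'\in(0,1)$ such that
\[
\sigma(\xi-\xi')\ge c'\norm{\xi-\xi'}^2
\]
for any two points $\xi,\xi'$ of $\{\xi(t):t\in\R\}\cup\{0\}$. For either form, this bounds $\norm{y-y'}$ below by a positive multiple of $\norm{\xi-\xi'}$. Hence $y(t)$ traces a smoothly embedded circle that avoids zero. Let $\Gamma$ be this circle together with zero.

For $j\ge1$, define $G(y(t))=w(t)$ and $G(0)=0$. For $j=0$, use Minty's transformation \cite{Minty}, namely $G(y(t))=y(t)-c'w(t)$ and $G(0)=0$. In this case
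\[
\norm{(y-y')-c'(w-w')}^2\le(1-c'^2)\norm{y-y'}^2 .
\]
In both cases $G$ is smooth on $\Gamma$ with Lipschitz constant less than one. It suffices to extend $G$ to a smooth nonexpansive map, since we can then take $\varphi=G$ or $\varphi=(I-G)/c'$, respectively.

On a thin tubular neighborhood $U$ of $\Gamma$, the nearest-point projection $\pi$ is smooth, and its Lipschitz constant is arbitrarily close to one \cite[Theorem~4.8]{Fed}. Choose $U$ so that $G\circ\pi$ has Lipschitz constant $\theta<1$. Kirszbraun's theorem \cite{Kir} says that a Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant. Let $G_0$ be such an extension of $G\circ\pi$, and let $G_\eta$ be its mollification at scale $\eta$. Take $\chi\in C_c^\infty(U;[0,1])$ equal to one near $\Gamma$. The map $\chi G_0+(1-\chi)G_\eta$ is smooth and agrees with $G$ on $\Gamma$. Its derivative has norm at most $\theta+\norm{\nabla\chi}_\infty\norm{G_0-G_\eta}_\infty$, which is below one for small $\eta$.
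\end{proof}

\subsection{The dimension-free criterion}

In the stability estimates below, all constants are independent of $m$ and of the blocks. Since $C_0B_0<0$, the matrix
\[
P=\frac{C_0^\top C_0}{|C_0B_0|}+I-\frac{B_0B_0^\top}{\norm{B_0}^2}
\]
is positive definite and satisfies $PB_0=-C_0^\top$. If block $0$ is absent, take $P=I$. Put $V(z)=z^\top Pz$. Whenever $\dot z=Az+\sum_jB_jw_j+d$ and $\norm{w_j}\le\norm{C_jz}$ for $j\ge1$, we have
\begin{equation}\label{eq:energy}
\dot V+\sigma_0(C_0z,w_0)\le CV+C\norm d^2 .
\end{equation}
Moreover, $B_0\ne0$, so \eqref{eq:freq} implies
\begin{equation}\label{eq:w0}
\norm{w_0}\le C(1+|\omega|)\Bigl(\norm z+\sum_{j\ge1}\norm{w_j}\Bigr).
\end{equation}
We prove sufficiency in a form that also covers non-additive plants.

\begin{lemma}\label{lem:suff}
Assume statement {\rm c)}. Let $W_j$ be $C^1$ functions of $z$ with $W_j(0)=0$ and $\sigma_j(C_jz,W_j(z))\ge0$. For each $j$ with nonconstant $\psi_j$, assume also that
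\[
\sigma_j\bigl(C_j(z-z'),W_j(z)-W_j(z')\bigr)\ge0\qquad\text{for all }z,z'.
\]
Then $\dot z=Az+\sum_jB_jW_j(z)$ satisfies \eqref{eq:exp}, with $M,\lambda$ independent of $m$ and of the $W_j$.
\end{lemma}

\begin{proof}
\emph{Step 1: a forced inequality.}
Suppose that $\ii\omega z=Az+\sum_jB_jw_j+d$. Write $z=z'+(\ii\omega I-A)^{-1}d$. Then $(z',w)$ satisfies \eqref{eq:freq}, and $\norm{z-z'}\le C\norm d/(1+|\omega|)$. The multipliers are bounded. By \eqref{eq:w0}, replacing $z'$ by $z$ changes the left side of \eqref{eq:fdi} by at most $C\norm d(\norm d+\norm{z'}+\sum_{j\ge1}\norm{w_j})$. Young's inequality gives $\gamma'>0$ with
\begin{equation}\label{eq:forced}
\sum_j\psi_j(\omega)\sigma_j(C_jz,w_j)\le-\gamma'\norm z^2+C\norm d^2 .
\end{equation}

\emph{Step 2: a three-interval inequality.}
Solutions are forward complete by \eqref{eq:energy}. Fix a solution, extend it by zero to $t<0$, and put $\xi_j=(C_jz,W_j(z))$. For $T\ge1$, let
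\[
E_l=\int_{lT}^{(l+1)T}\norm z^2dt .
\]
Fix $\chi_1\in C_c^\infty((-1,2);[0,1])$ equal to one on $[0,1]$. For $l\ge1$, set $\chi(t)=\chi_1(t/T-l)$. If $c_j,\nu_j$ represent $\psi_j$ in \eqref{eq:M}, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int\psi_j\,\sigma_j(\widehat{\chi\xi_j})\,d\omega
=c_j\int\chi^2\sigma_j(\xi_j)\,dt+\frac12\iint\sigma_j\bigl(\Delta_\tau(\chi\xi_j)\bigr)\,dt\,d\nu_j(\tau).
\end{equation}
Every quadratic form satisfies
\[
\sigma(a\xi-a'\xi')=aa'\sigma(\xi-\xi')+a(a-a')\sigma(\xi)+a'(a'-a)\sigma(\xi').
\]
When $\nu_j\ne0$, the incremental hypothesis therefore yields
\begin{align*}
\int\sigma_j\bigl(\Delta_\tau(\chi\xi_j)\bigr)dt
&\ge\int\chi(t)\bigl[2\chi(t)-\chi(t+\tau)-\chi(t-\tau)\bigr]\sigma_j(\xi_j(t))\,dt\\
&\ge-C\min\{1,\tau/T\}\int\chi\,\sigma_j(\xi_j)\,dt .
\end{align*}
The last integral is at most $C(E_{l-1}+E_l+E_{l+1})$. This is immediate for $j\ge1$. For $j=0$, it follows from \eqref{eq:energy} by integration by parts.

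Apply \eqref{eq:forced} to the Fourier transform of $(\chi z,\chi W(z))$, whose forcing is $d=\dot\chi z$. With \eqref{eq:planch}, this gives
\[
\gamma'E_l\le C\Bigl(T^{-2}+\sum_j\int\min\{1,\tau/T\}\,d\nu_j\Bigr)(E_{l-1}+E_l+E_{l+1}).
\]
The coefficient on the right tends to zero as $T\to\infty$. Hence we can fix $T$, independently of the system and the solution, so that
\begin{equation}\label{eq:three}
4E_l\le E_{l-1}+E_{l+1},\qquad l\ge1.
\end{equation}

\emph{Step 3: global decay.}
If $E_l>E_{l-1}/2$ for some $l\ge1$, then \eqref{eq:three} gives $E_{l+1}>2E_l$, and by induction the sequence diverges. Every solution tending to zero must therefore satisfy $E_l\le2^{-l}E_0$. By \eqref{eq:energy}, $\norm{z(t)}\le C\norm{z(t')}$ for $0\le t'\le t\le t'+2T$. Thus $E_0\le C\norm{z(0)}^2$, and $\norm{z(t)}^2\le CE_{l-1}$ on $[lT,(l+1)T]$. So \eqref{eq:exp} holds with uniform constants on the basin of attraction of zero. By continuous dependence on initial states, that basin is closed.

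Let $K_j$ be the Jacobian of $W_j$ at zero. Then $\sigma_j(C_jz,\theta K_jz)\ge0$ for $\theta\in[0,1]$ and all real $z$, hence also for complex $z$. By \eqref{eq:fdi}, the matrix $A+\theta\sum_jB_jK_j$ has no eigenvalue on the imaginary axis. It is Hurwitz at $\theta=0$, and therefore at $\theta=1$. The basin is consequently nonempty and open. By connectedness it is the whole space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Lemma~\ref{lem:suff} gives c)$\Rightarrow$a).

\emph{Part I: a)$\Rightarrow$b).}
Taking all blocks to be zero shows that $A$ is Hurwitz. Choose $T$ with $Me^{-\lambda T}\le1/4$, and let $\delta\le1$. The vector fields \eqref{eq:lure} and \eqref{eq:pert} differ by at most $C\delta\norm z$. Apply \eqref{eq:energy} first to a perturbed solution, and then to its difference from the unperturbed solution with the same initial state. Gronwall's inequality bounds that difference at time $T$ by $C\delta\norm{z(0)}$. For small $\delta$, every perturbed solution thus satisfies $\norm{z(T)}\le\norm{z(0)}/2$. This excludes nonzero periodic solutions.

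\emph{Part II: b)$\Rightarrow$c).}

\emph{Step 1: a convex cone.}
Take any smooth, compactly supported real signals $z,w_j,d_1,\dots,d_J$ in any dimension $m$, and put $d=\dot z-Az-\sum_jB_jw_j$. Denote the collection by $\xi$. Define the forms
\begin{gather*}
\Sigma_0(\xi)=\sigma_0(C_0z,w_0),\qquad \Sigma_j(\xi)=\sigma_j(C_jz+d_j,w_j)\quad(1\le j\le J),\\
\Sigma_*(\xi)=\delta^2\norm z^2-\norm d^2-\sum_{j\ge1}\norm{d_j}^2 .
\end{gather*}
For $l\in\{0,\dots,J,*\}$, let
\[
u_l(\tau)=\frac{1+\tau^2}{2\tau^2}\int\Sigma_l(\Delta_\tau\xi)\,dt
=\frac{1+\tau^2}{\tau^2}\int(1-\cos\omega\tau)\Sigma_l(\hat\xi(\omega))\,d\omega .
\]
Each $u_l$ extends continuously to the compact interval $[0,\infty]$. Placing two signals in orthogonal channels adds their tuples $(u_l)$. Hence the tuples, over all signals and dimensions, form a convex cone.

\emph{Step 2: no tuple is strictly positive.}
Suppose that all $u_l$ are positive on $[0,\infty]$. Choose $T$ so that $\xi$ is supported in an interval of length $T/2$, and put $\omega_0=2\pi/T$. For $0\le\tau\le T/2$, the signal $\Delta_\tau\xi$ is supported in an interval of length $T$. Parseval's identity for Fourier series gives
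\[
2\omega_0\sum_{h\ge1}s_h(\omega_0\tau)\Sigma_l(\hat\xi(h\omega_0))=\frac{\tau^2u_l(\tau)}{1+\tau^2}\ge c\,s_1(\omega_0\tau)
\]
for some $c>0$. The outer terms are even and $T$-periodic, so the inequality between them holds for all $\tau$. By \eqref{eq:sh} and the rapid decay of $\hat\xi$, it remains true with $c/2$ after truncation to finitely many harmonics.

Apply Lemma~\ref{lem:helix} to every form. For $\Sigma_*$, the input is $\delta z$ and the output is $(d,d_1,\dots,d_J)$. We obtain smooth admissible blocks and a smooth $\delta$-Lipschitz perturbation. Each harmonic satisfies the linear state equation, so $(\hat z(h\omega_0)e^{\ii h\omega_0t})_h$ solves \eqref{eq:pert}. This periodic solution is nonconstant by the inequality for $\Sigma_*$, which contradicts b).

\emph{Step 3: separation.}
The cone is thus disjoint from the open cone of positive tuples. The Hahn--Banach and Riesz theorems give finite nonnegative measures $\mu_l$ on $[0,\infty]$, not all zero, with $\sum_l\int u_l\,d\mu_l\le0$ for every signal. Put $\psi_l(\omega)=\int(1+\tau^{-2})(1-\cos\omega\tau)\,d\mu_l(\tau)$, where the integrand means $\omega^2/2$ at $\tau=0$ and $1$ at $\tau=\infty$. These continuous functions have the L\'evy--Khintchine form
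\begin{equation}\label{eq:LK}
\psi_l(\omega)=c_l+a_l\omega^2+\int_{(0,\infty)}(1-\cos\omega\tau)\,d\nu_l,\qquad \int\min\{1,\tau^2\}\,d\nu_l<\infty,
\end{equation}
with $c_l,a_l,\nu_l\ge0$. By Fubini's theorem, $\int\sum_l\psi_l\Sigma_l(\hat\xi)\,d\omega\le0$. Complex signals are allowed here, since they are real signals of twice the dimension. Take the free components of $\xi$ to be constant vectors times $R^{-1/2}\chi_1(t/R)e^{\ii\omega t}$, and let $R\to\infty$. This gives
\begin{equation}\label{eq:pointwise}
\sum_l\psi_l(\omega)\Sigma_l(\xi)\le0\qquad\text{whenever }\ii\omega z=Az+\sum_jB_jw_j+d .
\end{equation}

Taking only $d_j$ nonzero shows that $\psi_j\le\psi_*$ for $j\ge1$. Next take $z=B_0$, $w_0=\ii\omega-1$, and $w_j=0$, $d_j=0$ for $j\ge1$. Then $d=(I-A)B_0$, $\Sigma_0=-2C_0B_0>0$, and $\Sigma_j\ge0$ for $j\ge1$. Hence $\psi_0\le C\psi_*$. In particular, $\psi_*$ is not identically zero.

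Now set $d=0$ and all $d_j=0$ in \eqref{eq:pointwise}. For $j\ge1$, replace $\psi_j$ by $\psi_j+\eta\psi_*$ with a small $\eta>0$. Write $\psi=(\psi_0,\dots,\psi_J)$ and $|\psi|_1=\sum_j\psi_j$. Then $\psi\not\equiv0$, and for some $\gamma>0$, every solution of \eqref{eq:freq} satisfies
\begin{equation}\label{eq:rel}
\sum_j\psi_j\sigma_j(C_jz,w_j)\le-\gamma|\psi|_1\Bigl(\norm z^2+\sum_{j\ge1}\norm{w_j}^2\Bigr).
\end{equation}

\emph{Step 4: passage to $\mathcal M$.}
Put $w_0=(1+\ii\omega)v_0$ and $v=(v_0,w_1,\dots,w_J)$. Equation \eqref{eq:freq} expresses $z$ as a bounded rational matrix function of $\omega$ times $v$. By \eqref{eq:w0}, $\norm v^2$ is uniformly comparable to the bracket in \eqref{eq:rel}. Write $\sigma_j(C_jz,w_j)=v^*Q_j(\omega)v$ with $Q_j$ Hermitian. Each $Q_j$ is rational and bounded. For $Q_0$, boundedness follows from $C_0z=C_0B_0v_0+O(\norm v/|\omega|)$ and $\Re(\ii\omega C_0B_0|v_0|^2)=0$. Thus the $Q_j$ are uniformly continuous, and each has a single limit as $|\omega|\to\infty$. With a new $\gamma>0$, \eqref{eq:rel} becomes
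\begin{equation}\label{eq:Q}
\sum_j\psi_j(\omega)Q_j(\omega)\preceq-\gamma|\psi(\omega)|_1I .
\end{equation}
We modify $\psi$ three times, keeping \eqref{eq:Q} with a smaller $\gamma$ each time.

First, average $\psi$ twice over $[\omega-\eta,\omega+\eta]$. For small $\eta$, uniform continuity preserves \eqref{eq:Q}. The averaging replaces $\omega^2$ by $\omega^2+2\eta^2/3$. It replaces $1-\cos\omega\tau$ by $(1-\theta)+\theta(1-\cos\omega\tau)$, where $\theta=(\sin\eta\tau)^2/(\eta\tau)^2\in[0,1)$. So the form \eqref{eq:LK} is preserved, and now $|\psi(\omega)|_1\ge|c|_1>0$.

Second, let $p$ be a limit point of $\psi/|\psi|_1$ at infinity. Then $\sum_jp_jQ_j(\omega)\preceq-(\gamma/2)I$ outside a compact interval. On that interval $|\psi|_1$ is bounded below. Adding a small positive multiple of $p\,\omega^2$ therefore preserves \eqref{eq:Q}, and we may assume that $a=(a_j)\ne0$.

Third, define
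\[
\psi^R(\omega)=c+\frac{R^2\omega^2}{R^2+\omega^2}\,a+\int_{\tau>1/R}(1-\cos\omega\tau)\,d\nu .
\]
As $R\to\infty$, $\psi^R\to\psi$ locally uniformly. Let $\zeta=\min\{|\omega|,R\}$. The coefficient of $a$ is at least $\zeta^2/2$, while each component of the integral is at most $2\int\min\{1,\zeta^2\tau^2\}\,d\nu_j=o(\zeta^2)$ as $\zeta\to\infty$. For large $\zeta$, both $\psi^R/|\psi^R|_1$ and $\psi/|\psi|_1$ are thus close to $a/|a|_1$. It follows that the first converges to the second uniformly on $\R$. Hence \eqref{eq:Q} holds for $\psi^R$ when $R$ is large.

Finally, add a small positive constant to each component of $\psi^R$. By \eqref{eq:rational}, the resulting multipliers belong to $\mathcal M$. Since $|\psi^R|_1\ge|c|_1>0$, they satisfy \eqref{eq:fdi}.
\end{proof}

\subsection{Exact additive characterization}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
The plant $f=bu$ shows that $s^{n+1}+bk(s)$ must be Hurwitz. Assume this, so that all $k_j>0$. Additive closed loops are exactly the systems \eqref{eq:loop} with
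\begin{equation}\label{eq:blocks}
g=\sum_{j=1}^nL_jw_j-bq-w_0,\qquad w_j=\varphi_j(z_j),\quad w_0=\varphi_0(q),
\end{equation}
and admissible blocks. They have the form \eqref{eq:lure}, where $A$ is the companion matrix of $s^{n+1}+bk(s)$ and $C_0B_0=-k_n<0$.

In \eqref{eq:freq}, the variables $z_0,w_1,\dots,w_n$ are free. The others are $z_j=(\ii\omega)^jz_0$, $q=k(\ii\omega)z_0$, and $w_0=\sum_jL_jw_j-bq-(\ii\omega)^{n+1}z_0$. Therefore
\begin{equation}\label{eq:sigma0}
\sigma_0(q,w_0)=2\sum_{j=1}^nL_j\Re(\bar qw_j)-2\Phi(\omega)|z_0|^2 .
\end{equation}
Completing squares gives
\[
\sigma_0+\sum_{j=1}^nL_jr_j\sigma_j
=-\Bigl[2\Phi-\sum_{j=1}^nL_j\Bigl(r_j\omega^{2j}+\frac{|k(\ii\omega)|^2}{r_j}\Bigr)\Bigr]|z_0|^2-\sum_{j=1}^nL_jr_j\Bigl|w_j-\frac q{r_j}\Bigr|^2 .
\]
Members of $\mathcal M$ are bounded above and away from zero. Also $|q|\le C\norm z$, and $\norm z^2$ is comparable to $(1+\omega^{2n})|z_0|^2$. Thus, up to the value of $\gamma$, \eqref{eq:crit} is equivalent to \eqref{eq:fdi} with multipliers $\psi_0,L_1\psi_1,\dots,L_n\psi_n$. Theorem~\ref{thm:gen} proves the first assertion.

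For a general plant, define
\begin{align*}
L_jW_j&=g(0,\dots,0,z_j,\dots,z_n,0)-g(0,\dots,0,z_{j+1},\dots,z_n,0),\qquad 1\le j\le n,\\
W_0&=g(z_1,\dots,z_n,0)-g(z_1,\dots,z_n,q)-bq .
\end{align*}
Then $g=\sum_jL_jW_j-bq-W_0$, with $\norm{W_j}\le\norm{z_j}$ and $q^\top W_0\ge0$. Moreover, $W_n$ is a nonexpansive function of $z_n$ alone. If $\psi_n$ is the only nonconstant multiplier, Lemma~\ref{lem:suff} applies.
\end{proof}

\subsection{Three frequency tests}

The first test is the argument of \cite[Proposition~2]{Zhao} at general order.

\begin{lemma}\label{lem:lin}
If $s^{n+1}+bk(s)$ is Hurwitz and $\Phi(\omega)>|k(\ii\omega)|\ell(\omega)$ for all $\omega\ge0$, then $k\in\Omega_m^{\rm lin}(L)$ for every $m$.
\end{lemma}

\begin{proof}
An eigenvalue $\ii\omega$ of a linear closed loop gives a unit vector $v$ with
\[
(\ii\omega)^{n+1}v+k(\ii\omega)\Theta v=\sum_j(\ii\omega)^jD_jv .
\]
The real part of the inner product with $k(\ii\omega)v$ yields $\Phi(\omega)\le|k(\ii\omega)|\ell(\omega)$, a contradiction. The linear plants form a convex set containing the stable plant $f=bu$, so all of them are stable.
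\end{proof}

\begin{lemma}\label{lem:cq}
If $k\in\Omega_m^{\rm cq}(L)$ for some $m$, then for all real $\omega,\omega'$,
\[
L_n^2\,\omega^{2n}|k(\ii\omega')|^2\le4\Phi(\omega)\Phi(\omega').
\]
\end{lemma}

\begin{proof}
Restricting to multiples of the identity and to one channel gives a certificate $P$ for $m=1$. Let $\mathbf e$ be the last basis vector. Letting $\Theta\to\infty$ shows that $P\mathbf ek^\top+k\mathbf e^\top P\succeq0$. As in \cite[Lemma~2]{Zhao}, this forces $P\mathbf e$ to be a positive multiple of $k$. Rescale so that $P\mathbf e=k$.

Let $A$ be the nominal companion matrix, and put $Q=-(PA+A^\top P)\succ0$. The choices $D_n=\pm L_n$ give $Q\mp L_n(k\mathbf e^\top+\mathbf ek^\top)\succ0$. With $v=Q^{-1/2}k$ and $v'=Q^{-1/2}\mathbf e$, it follows that
\[
L_n\norm v\norm{v'}\le L_n\norm{vv'^\top+v'v^\top}<1 .
\]
For $\zeta=(1,\ii\omega,\dots,(\ii\omega)^n)^\top$, we have $A\zeta=\ii\omega\zeta-((\ii\omega)^{n+1}+bk(\ii\omega))\mathbf e$. Hence $\zeta^*Q\zeta=2\Phi(\omega)$. The Cauchy--Schwarz inequality gives $|k(\ii\omega')|^2\le2\norm v^2\Phi(\omega')$ and $\omega^{2n}\le2\norm{v'}^2\Phi(\omega)$. Multiplying these bounds proves the claim.
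\end{proof}

The third test produces an oscillation. One state block converts a low frequency into two adjacent harmonics. The input nonlinearity returns their difference frequency and so sustains the original motion.

\begin{lemma}\label{lem:osc}
Fix $j\in\{1,\dots,n\}$ and numbers $L_l'\in[0,L_l]$ for $l\ne j$. Put
\[
\Psi(\omega)=\Phi(\omega)-|k(\ii\omega)|\sum_{l\ne j}L_l'\omega^l .
\]
Suppose that, for some $\omega>0$ and integer $K\ge2$, the function $\Psi$ is positive at $\omega$, $K\omega$ and $(K+1)\omega$, and
\begin{equation}\label{eq:osc}
L_j^2\omega^{2j}>8\,\Psi(\omega)\sum_{h=K}^{K+1}\frac{h^2\Psi(h\omega)}{|k(\ii h\omega)|^2}.
\end{equation}
Then for each $m\ge6$, a smooth additive plant in $\mathcal F_m(L)$ has a nonconstant periodic closed-loop solution.
\end{lemma}

\begin{proof}
Let $H=\{1,K,K+1\}$, $\Psi_h=\Psi(h\omega)$, and $\mathsf k_h=k(\ii h\omega)$. Positivity of $\Psi_h$ implies $\mathsf k_h\ne0$. Choose $\mu>2$ so that \eqref{eq:osc} remains true with $4\mu$ in place of $8$. In $\mathbb C^3=\R^6$, set
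\[
z_0(t)=(a_he^{\ii h\omega t})_{h\in H},\qquad a_1=1,\qquad a_h=\sqrt{\mu\Psi_1/\Psi_h}\quad(h=K,K+1).
\]
This determines $z_1,\dots,z_n$ and $q$. For $l\ge1$ with $l\ne j$, let $\varphi_l$ be the nonexpansive linear map that multiplies plane $h$ by $(L_l'/L_l)\,\ii^{-l}\mathsf k_h/|\mathsf k_h|$. Prescribe the harmonics of $w_j$ by
\[
w_{j,1}=0,\qquad L_jw_{j,h}=2\Psi_ha_h/\overline{\mathsf k_h}\quad(h=K,K+1),
\]
and define $w_0$ so that the right side of \eqref{eq:blocks} equals $\dot z_n$.

By \eqref{eq:sigma0}, $\sigma_0$ equals $-2\Psi_1$ at harmonic $1$ and $2\mu\Psi_1$ at each of the other two harmonics. Hence \eqref{eq:sh} gives
\begin{align*}
\sum_hs_h\,\sigma_0(q_h,w_{0,h})&\ge(\mu-2)\Psi_1s_1,\\
\sum_hs_h\,\sigma_j(z_{j,h},w_{j,h})&\ge\Bigl(\omega^{2j}-\frac{4\mu\Psi_1}{L_j^2}\sum_{h=K}^{K+1}\frac{h^2\Psi_h}{|\mathsf k_h|^2}\Bigr)s_1 .
\end{align*}
Both coefficients are positive. Lemma~\ref{lem:helix} supplies smooth admissible blocks $\varphi_0$ and $\varphi_j$ that realize these signals. For $m>6$, let all blocks ignore the additional channels and output zero in them.
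\end{proof}

\subsection{Endpoint separation}

Rescaling the input allows us to take $b=1$. For any $\eps>0$, the time change $z_0(t)\mapsto z_0(\eps t)$ replaces
\begin{equation}\label{eq:scale}
k_j\ \text{ by }\ \eps^{n+1-j}k_j,\qquad L_j\ \text{ by }\ L_j^\eps:=\eps^{n+1-j}L_j .
\end{equation}
It preserves membership in every region, additivity, and the existence of periodic solutions. It therefore suffices to prove each part of Theorem~\ref{thm:sep} for the bounds $L^\eps$, with one convenient $\eps$.

We choose $\Phi$ first and recover the gains by spectral factorization, as in Kalman's return-difference identity \cite{Kal}.

\begin{lemma}\label{lem:factor}
Let $b=1$, and let $\Phi\ge0$ be a real even polynomial of degree at most $2n$ with $\Phi(0)>0$. Then $\Phi$ is the function \eqref{eq:Phi} of a positive gain $k$ that depends continuously on $\Phi$, and
\begin{equation}\label{eq:bode}
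k_n=\frac1{4\pi}\int_\R\log\Bigl(1+\frac{4\Phi(\omega)}{\omega^{2n+2}}\Bigr)d\omega .
\end{equation}
If $\Phi(1)=0$, then $|k(\ii)|\le1$. If $\Phi>0$ on $\R$, then $s^{n+1}+k(s)$ is Hurwitz.
\end{lemma}

\begin{proof}
The polynomial $\Phi+\omega^{2n+2}/4$ is even and positive. It equals $|p(\ii\omega)|^2$ for a unique real Hurwitz polynomial $p$ with leading term $s^{n+1}/2$. Continuity of roots shows that $p$ depends continuously on $\Phi$. Put $k=p-s^{n+1}/2$. Expanding $|p(\ii\omega)|^2$ gives \eqref{eq:Phi}.

If $\zeta_l$ are the roots of $p$, then $k_n=\frac12\sum_l|\Re\zeta_l|$. The principal value of $\int_\R\log(|\ii\omega-\zeta_l|^2/\omega^2)\,d\omega$ is $2\pi|\Re\zeta_l|$, and summation gives \eqref{eq:bode}. If $\Phi(1)=0$, then $|p(\ii)|=1/2$, so $|k(\ii)|\le1$. If $\Phi>0$, then $p+\theta s^{n+1}/2$ has no zero on the imaginary axis for $\theta\in[0,1]$. Its degree is constant, so it is Hurwitz at $\theta=1$.
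\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For parts i) and ii), we perturb
\[
\Phi_0(\omega)=c\,(\omega^2-1)^2(1+\omega^2)^{n-3},\qquad c>0.
\]
The ratio $\Phi_0/(1+\omega^{2n})$ vanishes both at $\omega=1$ and at infinity. A nonzero, nonnegative even polynomial can do this only when $n\ge3$. Let $k^0$ be the gain given by Lemma~\ref{lem:factor}, and put $\kappa=k_n^0$. Then $|k^0(\ii)|\le1$, while $\kappa\to\infty$ as $c\to\infty$ by \eqref{eq:bode}. In both parts we fix $c$ and let $\eps\downarrow0$.

\emph{Part I: the quadratic gap.}
Fix $c$ so that $\kappa>16/\rho^2$. Take the gain $k$ associated with
\[
\Phi=\Phi_0+\eps L_n\Phi_1,\qquad \Phi_1=2+2\kappa\,\omega^{2n-4}(\omega^2-1)^2 .
\]
Its nominal polynomial is Hurwitz, and $k\to k^0$. Choose
\[
\psi_0=\dots=\psi_{n-1}=1,\qquad \psi_n=1+\frac{(\kappa-1)\omega^2}{\omega^2+\kappa}.
\]
For the bounds $L^\eps$, subtract the left side of \eqref{eq:crit} from $2\Phi$ and divide by $1+\omega^{2n}$. The result is
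\[
\frac{2\Phi_0}{1+\omega^{2n}}+\eps L_n\Bigl[\frac{2\Phi_1-\psi_n\omega^{2n}-|k^0(\ii\omega)|^2/\psi_n}{1+\omega^{2n}}+o(1)\Bigr],
\]
uniformly in $\omega$. Both fractions are continuous on $[0,\infty]$, and the first is positive except at $1$ and $\infty$. At $\omega=1$ we have $1\le\psi_n\le2$, so the second fraction is at least $(4-2-1)/2$. At infinity it equals $2\kappa$. The whole expression therefore has a positive minimum for small $\eps$. Theorem~\ref{thm:add} gives $k\in\Omega_*(L^\eps)$.

Suppose that $k\in\Omega_m^{\rm cq}(\rho L^\eps)$. Lemma~\ref{lem:cq}, with $\omega=1$ and $\omega'\to\infty$, would give $\rho^2k_n^2\le16\kappa$. This is false for small $\eps$, because $k_n\to\kappa$.

\emph{Part II: the linear gap.}
Fix $c$ so that $\kappa\ge40$, and put $\Lambda=L_{n-2}^\eps=\eps^3L_{n-2}$.

\emph{Step 1: two nearly critical frequencies.}
For $(\alpha,\beta)\in[0,\sqrt\eps]^2$, let $k$ be the gain associated with $\Phi=(1+\beta\omega^2)\Phi_0+\alpha$. Then $k\to k^0$ uniformly on this square. Define
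\[
S(\omega)=\Phi(\omega)-|k(\ii\omega)|\sum_{l=1}^nL_l^\eps\omega^l-\Lambda\omega^{2n-2},
\]
so that $0\le\Phi-S\le C\eps(1+\omega^{2n})$ for $\omega\ge0$. The quantities
\[
U_1=\min_{0\le\omega\le2}S(\omega),\qquad U_2=\inf_{\omega\ge2}\omega^{-2n}S(\omega)
\]
are continuous in $(\alpha,\beta)$. For small $\eps$, their signs on the sides of the square are as follows.
\begin{itemize}
\item If $\alpha=0$, then $U_1\le S(1)<0$. If $\alpha=\sqrt\eps$, then $U_1\ge\sqrt\eps-C\eps>0$.
\item If $\beta=0$, then $U_2\le-\eps L_nk_n<0$. If $\beta=\sqrt\eps$, then $U_2\ge\frac9{16}c\sqrt\eps-C\eps>0$.
\end{itemize}
By the Poincar\'e--Miranda theorem, two continuous functions with these signs have a common zero. Fix such a point $(\alpha,\beta)$. Then $S\ge0$ on $[0,\infty)$. Since $\Lambda>0$ and $\Phi(0)>0$, Lemmas~\ref{lem:factor} and~\ref{lem:lin} give $k\in\Omega_m^{\rm lin}(L^\eps)$ for all $m$. Also $S(\omega_1)=0$ for some $\omega_1\in[0,2]$. Uniform convergence of $S$ to $\Phi_0$ on $[0,2]$ implies $\omega_1\to1$.

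\emph{Step 2: the high-frequency zero is flat.}
The function $F(x)=x^{2n}S(1/x)$ extends continuously to $[0,1/2]$, where its minimum is zero. Explicitly,
\[
F(x)=x^{2n}\Phi(1/x)-x^n|k(\ii/x)|\sum_{l=1}^nL_l^\eps x^{n-l}-\Lambda x^2 .
\]
It converges uniformly to $cx^2(1-x^2)^2(1+x^2)^{n-3}$. Any zero $x_*$ of $F$ therefore tends to zero with $\eps$.

The factor $x^n|k(\ii/x)|$ is the square root of a polynomial in $x^2$ with constant term $k_n^2\to\kappa^2$. Thus $F$ converges in $C^2$ near zero, and $c\le F''\le3c$ on a fixed interval $[0,x_0]$ for small $\eps$. Moreover,
\[
F'(0)=-\eps^2L_{n-1}k_n<0 .
\]
Since $F\ge0$, it follows that $x_*>0$ and $F'(x_*)=0$. Consequently $x_*\le|F'(0)|/c=O(\eps^2)$.

Put $K=\lfloor1/(x_*\omega_1)\rfloor$, which tends to infinity. For $h\in\{K,K+1\}$, we have $|h\omega_1-1/x_*|\le2$. Hence $x=1/(h\omega_1)$ satisfies $|x-x_*|=O(x_*^2)$, and Taylor's formula gives $F(x)=O(x_*^4)$. Therefore
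\begin{equation}\label{eq:flat}
\frac{S(h\omega_1)}{(h\omega_1)^{2n-2}}=\frac{F(x)}{x^2}=O(\eps^4)=o(\Lambda).
\end{equation}

\emph{Step 3: the periodic orbit.}
Apply Lemma~\ref{lem:osc} for the bounds $L^\eps$, with $j=n-2$, $L_l'=L_l^\eps$, and $\omega=\omega_1$. Here
\[
\Psi(\omega)=S(\omega)+\Lambda\omega^{2n-2}+\Lambda\omega^{n-2}|k(\ii\omega)|,
\]
which is positive for $\omega>0$. Since $|k^0(\ii)|\le1$, we have $\Psi(\omega_1)\le(2+o(1))\Lambda$. By \eqref{eq:flat},
\[
\frac{h^2\Psi(h\omega_1)}{|k(\ii h\omega_1)|^2}=\Bigl(\frac{1+\kappa}{\kappa^2}+o(1)\Bigr)\Lambda,\qquad h=K,K+1 .
\]
The right side of \eqref{eq:osc} is thus at most $(32(1+\kappa)/\kappa^2+o(1))\Lambda^2\le(0.82+o(1))\Lambda^2$. Its left side is $(1+o(1))\Lambda^2$. The lemma applies for small $\eps$, which proves ii).

\emph{Part III: the unbounded linear gap.}
Let $n\ge4$. For a large integer $K$, take the gain associated with
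\[
\Phi=(\omega^2-1)^2\bigl(1+(\omega/K)^{2n-4}\bigr)+K^{3-n}.
\]
Its nominal polynomial is Hurwitz. As $K\to\infty$, it converges to the gain associated with $(\omega^2-1)^2$, whose coefficient $k_n$ is positive. Since $1+y^{2n-4}\ge y^{n-3}$ for $y\ge0$, there are $c_1,c_2>0$, independent of large $K$, such that
\[
\Phi(\omega)\ge c_1K^{3-n}(1+\omega^{n+1})\ge2\Lambda\,\omega|k(\ii\omega)|\quad(\omega\ge0),\qquad \Lambda:=c_2K^{3-n}.
\]

Consider \eqref{eq:osc} with $j=1$, $\omega=1$, all $L_l'=0$, and first bound $\rho\Lambda$. We have $\Phi(1)=K^{3-n}$. For $h=K,K+1$, we have $\Phi(h)=O(K^4)$, and $|k(\ii h)|^2$ is comparable to $K^{2n}$. The right side of \eqref{eq:osc} is therefore $O(K^{9-3n})$, while its left side is $\rho^2c_2^2K^{6-2n}$. Because $n\ge4$, the inequality holds for large $K$. Fix such a $K$.

Now take $\eps$ large in \eqref{eq:scale}, and put $a=\Lambda/(\eps^nL_1)$. Then $aL_1^\eps=\Lambda$, and $aL_l^\eps\to0$ for $l\ge2$ as $\eps\to\infty$. Since $\Phi$ is positive and has degree $2n$, for large $\eps$ we have
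\[
|k(\ii\omega)|\sum_{l\ge2}aL_l^\eps\omega^l<\Phi(\omega)/2,\qquad\omega\ge0 .
\]
Lemma~\ref{lem:lin} gives $k\in\Omega_m^{\rm lin}(aL^\eps)$ for all $m$. Lemma~\ref{lem:osc} gives an oscillating plant in $\mathcal F_m(\rho aL^\eps)$ for every $m\ge6$. This proves iii).
\end{proof}

\section{Conclusion}

For the non-affine class \eqref{eq:bounds} with at least six channels, second order is the highest order at which either quadratic certificates or linear test plants describe the gain region exactly. For additive plants, and for the interconnections of Section~\ref{sec:gen}, an exact description is still available when stability is required uniformly in the dimension. It is given by even OZF multipliers, and its obstructions are periodic orbits of slightly perturbed systems. Two problems remain open here: the exactness of the linear test with at most five channels, and the exact region of the non-additive class at orders $n\ge3$.

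\begin{thebibliography}{99}\small
\bibitem{Zhao} C.~Zhao, Exact PID and PI gain regions for uncertain non-affine MIMO systems, arXiv:2609.11130, 2026.
\bibitem{ZZG} C.~Zhao, J.~Zhu, and L.~Guo, Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems, arXiv:2610.32703, 2026.
\bibitem{ZG22} C.~Zhao and L.~Guo, Towards a theoretical foundation of PID control for uncertain nonlinear systems, \emph{Automatica} 142 (2022), 110360.
\bibitem{ZG21} C.~Zhao and L.~Guo, Control of nonlinear uncertain systems by extended PID, \emph{IEEE Trans. Automat. Control} 66 (2021), 3840--3847.
\bibitem{BL} J.~Bernat and J.~Llibre, Counterexample to Kalman and Markus--Yamabe conjectures in dimension larger than 3, \emph{Dynam. Contin. Discrete Impuls. Systems} 2 (1996), 337--379.
\bibitem{MT} A.~Megretski and S.~Treil, Power distribution inequalities in optimization and robustness of uncertain systems, \emph{J. Math. Systems Estim. Control} 3 (1993), 301--319.
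\bibitem{OS} R.~O'Shea, An improved frequency time domain stability criterion for autonomous continuous systems, \emph{IEEE Trans. Automat. Control} 12 (1967), 725--731.
\bibitem{ZF} G.~Zames and P.~L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968), 89--108.
\bibitem{SK} M.~G. Safonov and V.~V. Kulkarni, Zames--Falb multipliers for MIMO nonlinearities, \emph{Int. J. Robust Nonlinear Control} 10 (2000), 1025--1038.
\bibitem{KhS} S.~Z. Khong and L.~Su, On the necessity and sufficiency of the Zames--Falb multipliers for bounded operators, arXiv:2009.13571, 2020.
\bibitem{KS} A.~Kharitenko and C.~W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992, 2022.
\bibitem{Kh} A.~Kharitenko, Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails, arXiv:2607.23599, 2026.
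\bibitem{vNS} J.~von Neumann and I.~J. Schoenberg, Fourier integrals and metric geometry, \emph{Trans. Amer. Math. Soc.} 50 (1941), 226--251.
\bibitem{Minty} G.~J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.
\bibitem{Fed} H.~Federer, Curvature measures, \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.
\bibitem{Kir} M.~D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, \emph{Fund. Math.} 22 (1934), 77--108.
\bibitem{Kal} R.~E. Kalman, When is a linear control system optimal?, \emph{J. Basic Eng.} 86 (1964), 51--60.
\end{thebibliography}

\end{document}
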